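# THE MAXIMAL ORDER OF CONVERGENCE FOR ZEROS OF DERIVATIVES USING FUNCTION VALUES ONLY

Claude

*Autonomous unpublished manuscript*

For every $r\ge1$ we determine the highest order of convergence with which a simple zero of $f^{(r)}$ can be located from values of a real analytic function $f$. The methods admitted are deterministic, have unlimited memory, and obtain exact values of $f$ one at a time in a fixed interval. The maximal average order per evaluation is the positive root of $x^{r+1}=x^r+1$. The Golden Section Ratio of line search is the first term of this sequence.

## Introduction

A line search without derivatives locates a zero of $f'$ from values of $f$. Tamir [8] studied the searches that interpolate $f$ at the latest points and move to a stationary point of the interpolant. He found that their orders increase with the degree to $(1+\sqrt5)/2$. The same device locates a zero of any derivative $f^{(r)}$. Jarratt used it for turning points [5] and points of inflexion [6]. Brent [2, Chapter 3] showed that with $r+2$ points its order is in general the positive root of $x^{r+2}=x+1$. For line search, Barzilai and Ben-Tal [1] showed that other classes of interpolating functions give the same rates.

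These results concern particular methods. A bound for all methods is known for zeros of $f$ itself: Brent, Winograd and Wolfe [3] proved that function values cannot give order above 2. The related bounds of [4], [7] also concern zeros of $f$. We know of no published counterpart of [3] for zeros of derivatives.

There is an obstacle that is absent when $r=0$. After evaluations at $x_1,\dots,x_n$, the data leave $f$ undetermined up to multiples of

$$\omega_n(z)=(z-x_1)\cdots(z-x_n).$$

The uncertainty in a zero $\alpha$ of $f^{(r)}$ is therefore governed by

$$M_n(\alpha)=\max_{0\le j\le r}|\omega_n^{(j)}(\alpha)|. \tag{1}$$

For $r=0$ this is a product of distances. For $r\ge1$ it involves sums of products, which a method can make cancel by placing points symmetrically about its current estimate. One placement may even serve several times. For example, the four points $\alpha\pm s$, $\alpha\pm s'$ annihilate both $\omega_4'(\alpha)$ and $\omega_4'''(\alpha)$.

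We show that, for every $r$, such cancellations cannot raise the order. The construction of a hard function by adding multiples of $\omega_n$ follows the idea of [3]. The new part is the control of the cancellations, whose main difficulty arises for $r\ge3$.

## Attainable and Maximal Convergence Orders

Fix $r\ge1$, and let $\lambda=\lambda_r>1$ be the positive root of $x^{r+1}=x^r+1$.

**Definition.** A *method* consists of a point $x_1\in[0,1]$ and of arbitrary rules which, given $f(x_1),\dots,f(x_n)$, produce an estimate $y_n$ and a new point $x_{n+1}\in[0,1]$. If $y_n\to\alpha$, the *average order of convergence* is $\liminf\,(\ln(1/|y_n-\alpha|))^{1/n}$.

We take the points to be distinct, since a repeated evaluation can be replaced by a fresh one whose result is ignored. A method defined only near some function may be extended arbitrarily.

**Assumption 1.** $f\in C^{r+1}[0,1]$, $f^{(r+1)}$ has no zero in $[0,1]$, and $f^{(r)}(\alpha)=0$ for some $\alpha\in(0,1)$.

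**Theorem 1.** *(a) Let any method be given, and let $f_0$ satisfy Assumption 1. There is a real entire function $g$, as small as we wish on any prescribed disc, such that $f=f_0+g$ satisfies Assumption 1 and, for some constant $C$,*

$$|y_n-\alpha|\ge\exp(-Cn^3\lambda^n)\qquad\text{for all } n\ge1 .$$

*(b) There is a method with the following property. If $f$ satisfies Assumption 1 and is holomorphic near the disc $|z|\le4$, then $|y_n-\alpha|\le\exp(-c\lambda^n)$ for some $c>0$ and all large $n$.*

Any real analytic function near a simple zero of $f^{(r)}$ meets the conditions of (b) after an affine change of variable. Thus $\lambda_r$ is the maximal order. The first values are as follows.

| $r$ | order with $r+2$ points [2] | maximal order $\lambda_r$ |
|---|---|---|
| 1 | 1.3247 | 1.6180 |
| 2 | 1.2207 | 1.4656 |
| 3 | 1.1673 | 1.3803 |
| 4 | 1.1347 | 1.3247 |
| 5 | 1.1128 | 1.2852 |
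| 6 | 1.0970 | 1.2554 |

Part (b) is a routine extension of the analyses in [2], [8]. Part (a) rests on the next two theorems, which are proved in Appendices A and B.

**Theorem 2.** *In the setting of Theorem 1(a), one can choose such a $g$, with $f=f_0+g$ satisfying Assumption 1, and numbers $0\le\delta_0\le\delta_1\le\cdots$ so that:*

*(i) $|y_n-\alpha|\ge e^{-\delta_n}$;*

*(ii) for $0\le j\le\min(r,m-1)$, every zero of $\omega_m^{(j)}$ is at distance at least $e^{-\delta_{m-1}}$ from $\alpha$;*

*(iii) $\delta_n\le C_0(n+1)^2+\max_{0\le k\le n}\ln(1/M_k(\alpha))$ for a constant $C_0$.*

Given numbers $\gamma_j\ge0$, a *block* is a maximal run of consecutive indices with $\gamma_j>0$. For $j$ in a block that starts at $i$, put $\Gamma_j=\gamma_i+\dots+\gamma_j$.

**Theorem 3.** *Let $K>0$. Let $(c_m)_{m\ge0}$ and $(\delta_m)_{m\ge0}$ be nonnegative and nondecreasing. Let $\gamma_j\ge0$ vanish for $j<0$ and for all large $j$. Suppose that:*

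*(H1) $c_m\le\delta_m\le K+\sum_{0\le j\le m-r-1}c_j+\gamma_{m-r-1}$ for all $m\ge 0$;*

*(H2) if $\gamma_j>0$, then $c_{j+1}=c_j$ and $\Gamma_j\le c_j$;*

*(H3) if $\gamma_j>0$, $m>j$ and $\delta_{m-1}<c_j+\Gamma_j$, then $m\le j+r$ and $c_m\le\delta_{m-1}$.*

*Then $\delta_n\le C_1K\lambda^n$ for all $n$, where $C_1$ depends only on $r$.*

Here $\delta_n$ measures the number of known digits, the $c_m$ measure the accuracies of the points, and $\gamma_j$ is a gain from cancellation. Without gains, equality in (H1) gives $\delta_n=\delta_{n-1}+\delta_{n-r-1}$. By (H2) a gain needs two equally accurate points. By (H3) a large gain also needs further points that lag behind the available accuracy.

To verify the hypotheses we use the fact that $\omega_n$ has only real zeros. Write $D_k(P)$ for the distance from $\alpha$ to the $k$th nearest zero of $P$.

**Lemma 1.** *Let $P$ be a nonconstant polynomial of degree at most $N$ with simple real zeros, and put $L=2N+1$. Whenever the terms are defined:*

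*(a) $D_k(P')\le D_{k+1}(P)$;*

*(b) $D_{k+1}(P)\le L\,D_k(P')$ for $k\ge2$;*

*(c) $D_2(P)\le L\max\{D_1(P),D_1(P')\}$;*

*(d) if $j\ge1$, $\xi$ is real, and $\zeta$ is a real zero of $(z-\xi)P'+jP$, then $D_1(P)\le L\max\{|\zeta-\alpha|,|\xi-\alpha|\}$.*

*Proof.* Part (a) is Rolle's theorem. For the rest we use $P'(\zeta)/P(\zeta)=\sum_i1/(\zeta-\xi_i)$, where the $\xi_i$ are the zeros of $P$.

For (b), let $s=D_k(P')$, and let $\zeta_1<\dots<\zeta_k$ be zeros of $P'$ within $s$ of $\alpha$. At least $k-1\ge1$ zeros of $P$ lie between $\zeta_1$ and $\zeta_k$. At $\zeta_k$ the sum vanishes and has a positive term of size at least $1/(2s)$. So it has a negative term of size at least $1/(2Ns)$, which gives a zero of $P$ in $(\zeta_k,\zeta_k+2Ns]$. Likewise there is one in $[\zeta_1-2Ns,\zeta_1)$.

In (c) and (d), let $s$ denote the maximum. For (c), evaluate the sum at the nearest zero of $P'$. The nearest zero of $P$ contributes a term of size at least $1/(2s)$, so another term has size at least $1/(2Ns)$. For (d), either $P(\zeta)=0$, or the sum equals $-j/(\zeta-\xi)$ and has a term of size at least $1/(2Ns)$. ∎

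*Proof of Theorem 1(a).* Take $f$ and $\delta_n$ from Theorem 2. Fix $N\ge r+1$, and put $\epsilon=\ln(2N+1)$ and $H=rN\epsilon$.

**Step 1: levels.** Call $-\ln|z-\alpha|$ the *level* of $z$. It is nonnegative on $[0,1]$. For $n\le N$ we use the following notation:

- $a_n$ is the level of $x_n$;
- $b_1(n)\ge\dots\ge b_n(n)$ are $a_1,\dots,a_n$ in decreasing order;
- $z_j(n)$ is the level of the zero of $\omega_n^{(j)}$ nearest to $\alpha$;
- $v_j(n)=-\ln|\omega_n^{(j)}(\alpha)|$.

For $n\ge r+1$ put $b(n)=b_{r+1}(n)$ and $B_n=\sum_{k>r}b_k(n)$.

By Lemma 1(a),(b), we have $z_j(n)\ge b_{j+1}(n)$, and for $k\ge2$ the $k$th nearest zero of $\omega_n^{(j)}$ has level in $[b_{j+k}(n),\,b_{j+k}(n)+j\epsilon]$. Factoring $\omega_n^{(j)}$ gives

$$|v_r(n)-B_n-z_r(n)+b(n)|\le H,\qquad |v_{r-1}(n)-B_n-z_{r-1}(n)|\le H. \tag{2}$$

Lemma 1(c), applied to $\omega_n^{(r-1)}$, gives

$$\min\{z_{r-1}(n),z_r(n)\}\le b(n)+r\epsilon. \tag{3}$$

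Next, $\omega_{n+1}^{(j)}=(z-x_{n+1})\omega_n^{(j)}+j\omega_n^{(j-1)}$. Lemma 1(d) and evaluation at $\alpha$ give, respectively,

$$\min\{z_j(n+1),a_{n+1}\}\le z_{j-1}(n)+\epsilon, \tag{4}$$

$$\min\{v_r(n+1),\,a_{n+1}+v_r(n)\}\le v_{r-1}(n)+\ln2. \tag{5}$$

Finally, put $\kappa_n=b(r+1)+\dots+b(n)-B_n$. Since $B_{n+1}-B_n=\min\{a_{n+1},b_r(n)\}\le b(n+1)$, we have

$$\kappa_{r+1}=0,\qquad \kappa_{n+1}-\kappa_n\ge\max\{0,\ b(n)-a_{n+1}\}. \tag{6}$$

**Step 2: the sequences.** Sort $a_1,\dots,a_N$, and cut the list into groups at every gap larger than $r\epsilon$. For $r+1\le n=i+r+1\le N$, let $b^*(n)$ be the least member of the group containing $b(n)$, and define

$$c_i=(b^*(n)-r\epsilon)_+,\qquad \gamma_i=\big(\min\{v_r(n),v_{r-1}(n)\}-B_n-\kappa_n-4H\big)_+ .$$

The $c_i$ are nondecreasing, and $b(n)-H\le c_i\le(b(n)-r\epsilon)_+$. For larger $i$, keep $c_i$ constant and put $\gamma_i=0$. For $n>N$, replace $\delta_n$ by $\delta_N$.

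**Step 3: (H2).** Let $\gamma_i>0$, $n=i+r+1$ and $b=b(n)$. By (2),

$$z_r(n)\ge b+\kappa_n+\gamma_i+3H. \tag{7}$$

Then (3) forces $b_r(n)\le z_{r-1}(n)\le b+r\epsilon$. As $b\le b(n+1)\le b_r(n)$, it follows that $c_{i+1}=c_i$. By (2) we also have $v_{r-1}(n)\le B_n+b+2H$, and hence

$$\kappa_n+\gamma_i\le b-2H\le c_i. \tag{8}$$

Suppose that $\gamma_{i+1}>0$ as well. Then $v_r(n+1)>B_n+b+4H>v_{r-1}(n)+\ln2$. So (5) gives

$$a_{n+1}\le v_{r-1}(n)-v_r(n)+\ln2\le b-\gamma_i ,$$

and (6) gives $\kappa_{n+1}\ge\kappa_n+\gamma_i$. Therefore $\Gamma_j\le\kappa_{j+r+1}+\gamma_j$ throughout each block. With (7) and (8) this yields

$$\Gamma_j\le c_j,\qquad c_j+\Gamma_j\le z_r(j+r+1)-r\epsilon. \tag{9}$$

**Step 4: (H3).** Let $j,m$ satisfy the premises of (H3), and put $n=j+r+1$. By (9), $z_r(n)>\delta_{m-1}+r\epsilon$. Theorem 2(ii) gives $z_r(n)\le\delta_{n-1}$, so $m\le n-1=j+r$. Applying (4) $n-m\le r$ times, and then Theorem 2(ii), we obtain

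$$\min\{z_r(n),a_{m+1},\dots,a_n\}\le z_{r-n+m}(m)+r\epsilon\le\delta_{m-1}+r\epsilon .$$

Hence one of $a_{m+1},\dots,a_n$ is at most $\delta_{m-1}+r\epsilon$. So are all of $a_1,\dots,a_m$. If $m+r+1\le N$, at most $r$ of the first $m+r+1$ levels exceed this bound, and therefore $c_m\le\delta_{m-1}$. Otherwise $c_m=c_{m-1}\le\delta_{m-1}$ by the next step.

**Step 5: (H1).** For $m+r+1\le N$ we have $c_m\le\max\{a_1,\dots,a_{m+1}\}\le\delta_m$, and $c_m\le\delta_m$ persists for larger $m$. For $k\le r$ we have $M_k(\alpha)\ge1$. For $r+1\le k=i+r+1\le N$,

$$\ln(1/M_k(\alpha))\le c_0+\dots+c_i+\gamma_i+(N+4)H,$$

and the right side is nondecreasing in $i$ by (H2). By Theorem 2(iii), (H1) holds with $K=C_0(N+1)^2+(N+4)H=O(N^3)$.

Theorem 3 now gives $\delta_N=O(N^3\lambda^N)$, and Theorem 2(i) completes the proof. ∎

*Proof of Theorem 1(b).* Let $P_n$ be the polynomial of degree less than $n$ that interpolates $f$ at $x_1,\dots,x_n$. Let $y_n$ be the least minimizer of $|P_n^{(r)}|$ on $[0,1]$. Let $x_{n+1}$ be an unused point of $[0,1]$ within $\frac12\exp(-2^n)$ of $y_n$.

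Hermite's remainder formula on $|z|=4$ gives $f-P_n=\omega_n\psi_n$, where $\psi_n$ and its first $r+1$ derivatives are $O(3^{-n})$ on $[0,1]$. Thus $P_n^{(r+1)}\to f^{(r+1)}$ uniformly, and $|P_n^{(r)}(\alpha)|=O(n^r3^{-n}\Pi_n)$. Here $\Pi_n$ is the product of the $n-r$ largest of the distances $|x_j-\alpha|$, $j\le n$. Hence $|y_n-\alpha|\le\Pi_n/(2e)$ for all $n$ from some $n_0>r$ on.

Put $A_j=0$ for $j\le n_0$, and $A_{n+1}=1+A_1+\dots+A_{n-r}$ for $n\ge n_0$. This sequence is nondecreasing, and $A_{n+1}\le2^n$. By induction, $y_n$ and $x_{n+1}$ lie within $\exp(-A_{n+1})$ of $\alpha$. For $n>n_0$ we have $A_n\ge1$ and $A_{n+1}=A_n+A_{n-r}$, so $A_n\ge c\lambda^n$. ∎

We close with two remarks. First, on the hard functions an error $\varepsilon$ requires at least $(1-o(1))\ln\ln(1/\varepsilon)/\ln\lambda_r$ evaluations, and for analytic $f$ as in (b) this number suffices asymptotically.

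Second, Tamir [8] gives the limiting order $\frac12\big(1+\sqrt{1+4/(k-1)}\big)$ at a minimum where $f^{(k)}$ is the first nonvanishing derivative. For $k=4$ this is $1.264$, while part (b) with $r=3$ gives $1.380$. Part (a) does not cover methods that exploit the vanishing of the lower derivatives, because $g$ need not preserve it.

## Appendix A. Construction of the Hard Function

*Proof of Theorem 2.* Let $Z_n$ be the set of zeros of the polynomials $\omega_n^{(j)}$, $0\le j\le\min(r,n-1)$. Put $\omega_0=1$, $Z_0=\emptyset$ and $y_0=x_1$. We construct functions $f_n$ and nested intervals $I_n=[\alpha_n-s_n,\alpha_n+s_n]\subset(0,1)$ such that

$$f_n^{(r)}(\alpha_n)=0,\qquad \operatorname{dist}(\alpha_n,Z_n)\ge2s_n>0 .$$

Factoring the derivatives of $\omega_n$ shows that the second condition implies

$$0<2^{-n}M_n(\alpha_n)\le M_n(z)\le2^nM_n(\alpha_n)\qquad(z\in I_n). \tag{A.1}$$

Start with $f_0$ and a small interval about the zero $\alpha_0$ of $f_0^{(r)}$. Fix a small $\theta\in(0,1)$.

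At stage $n$, the values $f_n(x_1),\dots,f_n(x_n)$ determine $y_n$ and $x_{n+1}$. The set $Z_{n+1}\cup\{y_n\}$ has fewer than $L_n=(r+1)(n+1)+2$ points. Put

$$s'=\min\{s_n/2,\ \theta e^{-n^2}M_n(\alpha_n)\},\qquad s_{n+1}=s'/(2L_n).$$

By comparing lengths, we find a point $\alpha_{n+1}$ within $s'$ of $\alpha_n$ and at distance at least $2s_{n+1}$ from that set. Then $I_{n+1}\subset I_n$. Choose $j$ attaining the maximum in $M_n(\alpha_{n+1})$, and put

$$f_{n+1}(z)=f_n(z)+t_n(z-\alpha_{n+1})^{r-j}\omega_n(z).$$

The added term has $r$th derivative $t_n(r!/j!)\,\omega_n^{(j)}(\alpha_{n+1})$ at $\alpha_{n+1}$. So we can choose $t_n$ to make $f_{n+1}^{(r)}(\alpha_{n+1})=0$.

Let $A=1+\max|f_0^{(r+1)}|$. As long as $|f_n^{(r+1)}|\le A$ on $[0,1]$, (A.1) bounds the added term, for complex $z$, by

$$A\theta\,2^ne^{-n^2}(|z|+1)^{n+r}.$$

These bounds are summable on every disc, with sum $O(\theta)$. For small $\theta$, Cauchy's estimate therefore keeps $|f_n^{(r+1)}|$ at most $A$ and uniformly bounded away from zero on $[0,1]$. The limit $f=f_0+g$ has $g$ entire and as small as required. It satisfies Assumption 1 with $\alpha=\lim\alpha_n\in\bigcap I_n$.

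Since $f$ agrees with $f_n$ at $x_1,\dots,x_n$, the method applied to $f$ produces the points and estimates above. Put $\delta_n=-\ln s_{n+1}$. Then (i) and (ii) hold by construction. By (A.1),

$$\delta_n\le\max\{\delta_{n-1},\ \ln(1/M_n(\alpha))+n^2+n\ln2-\ln\theta\}+\ln(4L_n),$$

and iteration gives (iii). ∎

## Appendix B. The Growth of Solutions of the Difference Inequalities

We prove Theorem 3. Put $p=1/\lambda$ and $q=1-p=p^{r+1}$. By (H2),

$$\gamma_i+\gamma_{i+1}\le c_{i+1}. \tag{B.1}$$

For $r\le3$ put $\beta=1$ and $\phi=0$. For $r\ge4$ put

$$h=\lambda-1,\quad \rho=0.58h,\quad \beta=1+\rho,\quad \phi=\beta^{-2},\quad \eta=2h/3,\quad t=\beta^2-1 .$$

We introduce majorants. For $n\le r$ let $T_n=d_n=K\beta^n$. Let $S_{-1}=T_r$, and for $m\ge0$ let

$$S_m=S_{m-1}+c_m,\qquad T_{m+r+1}=\max\{S_m,\ T_{m+r}+\phi T_m\},$$

$$d_{m+r+1}=\max\{T_{m+r+1},\ S_m+\gamma_m\}.$$

With $c_m=0$ for $m<0$, write

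$$\Delta_n=T_n-T_{n-1},\quad \sigma_n=d_n-T_n,\quad \ell_m=d_m-c_m,\quad u_m=d_m-\Delta_{m+r+1}.$$

By (H1), $\delta_n\le d_n$. Hence $\ell_m\ge0$, and (H3) remains true with $d$ in place of $\delta$. The definitions and (B.1) give

$$0\le\sigma_n\le\gamma_{n-r-1},\qquad d_n\le T_{n+1},\qquad d_n+d_{n+1}\le2T_{n+1}\ \text{ if }\sigma_n>0. \tag{B.2}$$

It suffices to prove $T_n=O(K\lambda^n)$.

Let $\Psi_M=p^MT_{M+r+1}+\sum_{k=M+1}^{M+r}p^kT_k$. Since $\lambda-p^r=1$, we have $\Psi_M-\Psi_{M-1}=p^M(\sigma_M-u_M)$. Therefore

$$p^MT_{M+r+1}\le O(K)+\sum_{j\le M-r-1}p^{j+r+1}\gamma_j-\sum_{m=0}^Mp^mu_m. \tag{B.3}$$

We must show that the second sum pays for the first.

*Proof of Theorem 3 for $r\le3$.* Here $\Delta_{m+r+1}=c_m$, $u_m=\ell_m$ and $\sigma_n=\gamma_{n-r-1}$. Fix $M$ and cut the blocks off at $M-r-1$. On a block $\{i,\dots,e\}$ we have $c_i=\dots=c_{e+1}=:c$. Its contribution to (B.3) is

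$$p^{e+r+1}\Gamma_e+q\sum_{i\le j<e}p^{j+r+1}\Gamma_j. \tag{B.4}$$

For $j$ in the block and $j<k\le\min(e+1,j+r)$, we claim that

$$\Gamma_j\le\ell_k+\dots+\ell_{j+r}. \tag{B.5}$$

Indeed, let $m\ge k$ be least with $d_m\ge c+\Gamma_j$. By (H3), $m\le j+r$, and $c_l\le d_{l-1}$ for $k<l\le m$. So $\ell_k+\dots+\ell_m\ge d_m-c$, as claimed.

We substitute such bounds into (B.4) and sum over the blocks. Call the total coefficient of $p^m\ell_m$ the *load* on $m$. Only indices $-2\le m\le M$ will occur, and $\ell_{-2}=\ell_{-1}=K$. So it is enough to show that no load exceeds 1.

For $r=1$, use $k=j+1$. The loads are at most $p$.

For $r=2$, use $k=e+1$ when $j=e$, and $k=j+2$ when $j<e$. Different blocks load different indices, and the loads are at most $p^2+qp=p$.

For $r=3$, use the same values of $k$, except that we bound $\Gamma_e$ differently when the next block is the singleton $\{e+2\}$. In that case shift the indices so that $e=0$. We claim that

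$$\Gamma_0\le\tfrac76\ell_1+\tfrac43\ell_2+\tfrac23\ell_3+\tfrac13\ell_{-2}. \tag{B.6}$$

If $d_2\ge c+\Gamma_0$, then $\Gamma_0\le\ell_1+\ell_2$ as above. Otherwise $c_3=c_2\le d_1$, so

$$\Gamma_0\le d_3-c\le\ell_1+\ell_3 .$$

In this situation we also have $\ell_1\ge\Delta_1+\sigma_1-\sigma_0$ and $\ell_2\ge\Delta_2-\sigma_1$. The $\Delta_n$ are nondecreasing and $T_{-2}\le d_{-2}=\Delta_2+\ell_{-2}$. Hence

$$\Gamma_0\le d_0\le\ell_{-2}+\Delta_2+2\Delta_1+\sigma_0\le\ell_{-2}+\tfrac32\ell_1+4\ell_2,$$

where the last step uses $\sigma_0+\sigma_1\le\Delta_1\le\Delta_2$. Averaging the two bounds with weights $\frac23$ and $\frac13$ gives (B.6).

For $r=3$ we have $0.724<p<0.725$. The last term of (B.6) adds at most $p^6/3<0.05$ to any load. The other contributions are bounded as follows.

| index | load |
|---|---|
| $e+1$, for a singleton block | $\frac76p^3+\frac23p<0.93$ |
| $i+2,\dots,e+1$, for a longer block | $\frac76p^3+q(p+p^2)<0.80$ |
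| $e+2$ | $\frac43p^2+qp<0.91$ |
| $e+3$, unless the next block is $\{e+2\}$ | $p$ |

All loads are below 1. ∎

For $r\ge4$, many blocks may compete for the same $\ell_m$, particularly when $T_n$ grows slowly. The term $\phi T_m$ was inserted to prevent slow growth. From now on $r\ge4$, and we use the inequalities (C.1)–(C.7) of Appendix C.

**Lemma B.1.** *$T_{n+1}\ge\beta T_n$ for all $n$.*

*Proof.* Put $\tilde c_m=\Delta_{m+r+1}$. For $m\ge0$ we have $\phi T_m\le\tilde c_m\le\max\{c_m,T_m\}\le T_{m+1}$. For $m<0$, (C.7) gives $\tilde c_m=\rho\beta^rT_m\le\phi T_m$.

The sequence $\tilde c_m$ is nondecreasing. This is clear up to $m=0$. For $m\ge1$, either $\tilde c_{m-1}=\phi T_{m-1}\le\tilde c_m$, or else $T_{m+r}=S_{m-1}$, in which case $\tilde c_{m-1}\le c_{m-1}\le c_m\le\tilde c_m$.

Assume the lemma for $n<m+r$, where $m\ge0$. Then $\tilde c_{m-k}\le T_{m-k+1}\le\beta^{3-k}\tilde c_m$ for $k\ge1$. Hence, by (C.7),

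$$T_{m+r}=T_m+\sum_{k=1}^r\tilde c_{m-k}\le\tilde c_m\Big(\beta^2+3+\frac{1-\beta^{3-r}}{\rho}\Big)\le\frac{\tilde c_m}{\rho}.$$

This is the lemma for $n=m+r$. ∎

Call the first index of a block a *start*. No two starts are adjacent. At a start $i$ let $g_i\le c_i$ be the sum of the $\gamma_j$ over its block, and elsewhere let $g_i=0$.

**Lemma B.2.** *There are numbers $w_m$, $m\ge0$, with*

$$0\le w_m\le(1-\phi)T_m,\qquad \sum_{m=0}^kw_m\le\sum_{m=0}^k\ell_m\quad(k\ge0), \tag{B.7}$$

*such that the sequence given by $Q_{-1}=0$ and $Q_{k+1}=\lambda Q_k+hg_k-w_{k+1}$ satisfies $Q_k\le hT_k$ whenever $k$ is not a start.*

*Proof.* We think of $Q_k$ as a debt and of $w_m$ as a payment. Let $E_k$ be the maximum of $c_i+g_i$ over the starts $i<k$, or 0 if there are none. Then

$$E_k>d_k\ \text{ implies }\ c_{k+1}\le d_k. \tag{B.8}$$

This follows from (H3) if $k+1$ lies beyond the block attaining $E_k$, and from $c_{k+1}=c_k$ otherwise. Define the reserves after and before payment by

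$$R_k=\sum_{m=0}^k(\ell_m-w_m)+(E_k-d_k)_+,\qquad R_k'=R_k+w_k .$$

By (B.8), $R'_{k+1}\ge R_k$. We shall maintain

$$R_k\ge(E_k-T_k)_+, \tag{B.9}$$

which implies the second part of (B.7). If $k$ is a start, then $c_{k+1}=c_k$, and so (B.9) gives $R'_{k+1}\ge E_{k+1}-c_k\ge g_k$.

Choose the payments by the following rules.

- If $k$ is not a start and $E_k\le d_k$, put $w_{k+1}=\min\{R_k,(1-\phi)T_{k+1}\}$.
- If $k$ is not a start and $E_k>d_k$, put $w_{k+1}=\min\{R_k,\rho T_k\}$.
- If $k$ is a start, put $w_{k+1}=\min\{R'_{k+1},\ T_{k+1}-\max(c_k,\phi T_{k+1})\}$.

By Lemma B.1 and $c_k\le d_k\le T_{k+1}$, each rule respects the first part of (B.7) and preserves (B.9).

We prove by induction that, at each $k$ which is not a start, one of the following holds:

$$\text{(A)}\quad Q_k\le\min\{\eta T_k,\ R_k/2\};$$

$$\text{(B)}\quad Q_k\le\min\{hT_k-\lambda\sigma_k,\ \ hR_k-(1-h)\sigma_k,\ \ hE_k/2\}.$$

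Either gives the lemma. Note that $Q_k\le0$ implies (A), so the induction begins at $k=-1$.

*The step from $k$ to $k+1$.* In both cases $\lambda Q_k\le R_k$. If $E_k\le d_k$, then (C.1) also gives $\lambda Q_k\le(1-\phi)T_{k+1}$. Under (A) this uses $\lambda\eta\le t$. Under (B) it uses $E_k\le T_{k+1}$ and $\lambda h\beta^2\le2t$. Consequently $Q_{k+1}>0$ is possible only when

$$E_k>d_k,\qquad Q_{k+1}=\lambda Q_k-\rho T_k,\qquad R_{k+1}\ge R_k-\rho T_k>0. \tag{B.10}$$

Assume (B.10). We have $\lambda Q_k\le(R_k+\rho T_k)/2$, by $h\eta\le\rho/2$ under (A) and by $\lambda h\le\frac12$ under (B). Hence $Q_{k+1}\le R_{k+1}/2$. Also $Q_{k+1}\le(\lambda h-\rho)T_k\le\eta T_{k+1}$ by (C.2).

Thus (A) always holds at $k+1$. If (A) held at $k$, we have moreover $Q_{k+1}\le(\lambda\eta-\rho)T_k$.

*The further step to $k+2$, when $k+1$ is a start.* Write

$$c=c_{k+1},\quad g=g_{k+1},\quad D=Q_{k+1},\quad R'=R'_{k+2},\quad V=T_{k+2}-\max(c,\phi T_{k+2}).$$

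Then $R'\ge\max\{R_{k+1},g\}$ and $D\le R_{k+1}/2$. If $w_{k+2}=R'$, we get $Q_{k+2}\le(\lambda/2+h-1)R'\le0$. So we may assume that

$$Q_{k+2}=\lambda D+hg-V,\qquad R_{k+2}=R'-V .$$

The bound $Q_{k+2}\le R_{k+2}/2$ then follows from

$$\lambda D\le(\tfrac12-h)R_{k+1}+V/2. \tag{B.11}$$

*Case 1: $c\le T_{k+1}$ and $D\le(\lambda\eta-\rho)T_k$.* Here $V\ge\rho T_{k+1}$ and $g\le T_{k+1}$. By (C.3),

$$Q_{k+2}\le\lambda(\lambda\eta-\rho)T_k+(h-\rho)T_{k+1}\le\eta T_{k+2}.$$

Since $R_{k+1}\ge2D$, (B.11) follows from $3hD\le V/2$, which holds by (C.4). So (A) holds at $k+2$.

*Case 2: $D>(\lambda\eta-\rho)T_k$.* Then (B) held at $k$, and (B.10) applies. By (B.8), $g\le c\le T_k+\sigma_k$, so $V\ge tT_k-\sigma_k$. By (C.5),

$$Q_{k+2}\le[\lambda(\lambda h-\rho)+h-t]\,T_k+(\lambda-\lambda^3)\sigma_k\le\eta T_{k+2}.$$

Put $y=\min\{1,R_k/T_k\}\in(\rho,1]$. Then $Q_k\le hyT_k-(1-h)\sigma_k$ and $R_{k+1}\ge(y-\rho)T_k$. As $\lambda^2(1-h)\ge\frac12$, (B.11) follows from

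$$\lambda(\lambda hy-\rho)\le(\tfrac12-h)(y-\rho)+t/2 .$$

This inequality is linear in $y$. At $y=\rho$ its left side is negative, and at $y=1$ it is (C.6). So (A) holds at $k+2$.

*Case 3: $c>T_{k+1}$.* Then $c>d_k$, so $D\le0$ by (B.8) and (B.10). If $c<\phi T_{k+2}$, then $V\ge tc\ge hg$, and $Q_{k+2}\le0$.

Otherwise $V=T_{k+2}-c$. Since $\sigma_{k+1}>0$, (B.2) gives $V\ge\sigma_{k+2}$. Now $Q_{k+2}\le hg-V$, where

$$g\le T_{k+2}-V,\qquad g\le R_{k+2}+V,\qquad g\le E_{k+2}/2 .$$

These three bounds give (B) at $k+2$. ∎

*Proof of Theorem 3 for $r\ge4$.* Put $U_k=u_0+\dots+u_k$. The recursion for $T$ says that

$$U_k=\min\Big\{\sum_{m=0}^k\ell_m,\ \ U_{k-1}+d_k-\phi T_k\Big\}.$$

By (B.7) and induction, $w_0+\dots+w_k\le U_k$. Summation by parts gives $\sum_{m=0}^Mp^mw_m\le\sum_{m=0}^Mp^mu_m$.

In (B.3), move each $\gamma_j$ to the start of its block, which only increases its weight. If $M$ is not a start, Lemma B.2 yields

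$$p^MT_{M+r+1}\le O(K)+q\sum_{i<M}p^ig_i-\sum_{m=0}^Mp^mw_m=O(K)+p^MQ_M\le O(K)+hp^MT_{M+r+1}.$$

Since $h<1$, we obtain $T_{M+r+1}=O(K\lambda^M)$. Of any two consecutive indices one is not a start, and $T_n$ is increasing, so this bound holds for all $M$. ∎

## Appendix C. On the Numerical Constants

For $r\ge4$ we have $0<h<0.325$ and $t=1.16h+0.3364h^2$. The following are immediate:

$$\begin{gathered}h\eta\le\rho/2,\quad \lambda h\le\tfrac12,\quad \lambda/2+h\le1,\quad \lambda^2(1-h)\ge\tfrac12,\\ \rho<\lambda\eta\le h\le t,\quad \lambda h\beta^2\le2t.\end{gathered} \tag{C.1}$$

In the next five inequalities, the last column is a lower bound for the right side minus the left side. Each bracket decreases in $h$ and is positive at $h=0.325$.

| | inequality | lower bound for the difference |
|---|---|---|
| (C.2) | $\lambda h-\rho\le\eta\beta$ | $h\,[0.246-0.614h]$ |
| (C.3) | $\lambda(\lambda\eta-\rho)+(h-\rho)\beta\le\eta\beta^2$ | $h\,[0.16-0.224h-0.443h^2]$ |
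| (C.4) | $6h(\lambda\eta-\rho)\le\rho\beta$ | $h\,[0.58-0.184h-4h^2]$ |
| (C.5) | $\lambda(\lambda h-\rho)+h-t\le\eta\beta^2$ | $h\,[0.406-0.311h-0.776h^2]$ |
| (C.6) | $\lambda(\lambda h-\rho)\le(\frac12-h)(1-\rho)+t/2$ | $[0.5-1.13h-0.672h^2-h^3]$ |

It remains to prove

$$\rho(\beta^2+3)\le\beta^{3-r},\qquad\text{and hence}\qquad\rho\beta^{r+2}\le\frac{\beta^5}{\beta^2+3}\le1. \tag{C.7}$$

The concave function $(1+h)^{0.614}$ is at least $1+0.58h$ at $h=0$ and at $h=0.325$. So $\beta\le\lambda^{0.614}$. Since $\lambda^r=1/h$, we get

$$\rho(\beta^2+3)\beta^{r-3}\le0.58^{0.614}\,\rho^{0.386}\,(\beta^2+3)\beta^{-3}=:F(\rho).$$

On $0<\rho\le0.1885$,

$$\rho F'(\rho)/F(\rho)\ge0.386+\rho/2-3\rho/(1+\rho)>0 .$$

Therefore $F(\rho)\le F(0.1885)<0.99$, which proves (C.7).
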